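# Stationary Strong Stackelberg Equilibria beyond Myopic Followers: Exact Existence and Sharp Failure Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bucarey, Della Vecchia, Jean-Marie and Ordóñez proved that a discounted stochastic game has a stationary strong Stackelberg equilibrium (SSSE), equal to a fixed point equilibrium (FPE), if the follower is myopic or cannot affect the transitions. We extend this conclusion to forward-looking followers who do affect the transitions. If the rewards are nondegenerate and the follower's influence is small relative to explicit condition numbers, then the SSSE and the FPE exist, are unique and coincide, and Value Iteration and Policy Iteration converge to them geometrically. We then determine how often existence fails. Fix the transition law and a positive leader discount factor, give the leader at least two actions per state, and draw the rewards independently and uniformly. As the follower's discount factor $\beta_B$ tends to zero, the probability that no SSSE exists is $0$, $\Theta(\beta_B)$, $\Theta(\beta_B\log(1/\beta_B))$ or $\Theta(1)$. A polynomial-time test on the transition law decides which case holds.

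**Key-words:** Stochastic games, Stackelberg equilibrium, Dynamic programming, Random games

## 1 Introduction

In a Stackelberg game a leader announces a strategy and a follower optimizes against it. When the interaction is repeated in a changing environment, as in patrolling problems, one wants a stationary announcement that is best from every initial state and can be computed by dynamic programming. Such an announcement need not exist. The known existence theorem for general rewards requires the follower's choice not to depend on the future at all. This paper studies what happens when that dependence is present but weak.

### 1.1 Problem Statement

Player A, the leader, commits to a mixed action in each state of a finite stochastic game. Player B, the follower, solves the resulting Markov Decision Process (MDP) and breaks ties in favor of A. A commitment that is optimal from all states at once gives a SSSE. A FPE only requires optimality in each one-step game, with the continuation values held fixed.

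The two notions differ because the leader can sacrifice payoff in one state in order to change the follower's incentives in another. We ask when this manipulation is unprofitable.

### 1.2 Related bibliography

The main theorem of Bucarey et al. [1, Theorem 6 and Lemma 5] concerns games with *Myopic Follower Strategy* (MFS). These are the games in which the follower's discount factor is zero or the transitions do not depend on her action. Every such game has a SSSE that is also a FPE. The same paper shows that either equilibrium may be missing in general, and asks for wider conditions under which they coincide. Team games [1, 2] and zero-sum games [1, 3] are covered by separate arguments that tie the two reward functions together.

Later work mostly keeps the myopic assumption, as Zhong et al. [4] do, or changes the goal. Kudo and Akimoto [5] replace the SSSE by Pareto-optimal policies. Dibangoye et al. [6] develop a different dynamic programming theory, after showing that local improvement can fail. Jeong and Lee [7] bound the error of Q-value iteration with deterministic commitments, up to a residual that does not vanish.

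The closest work in spirit is by Bressan and Jiang [8]. In continuous time, they prove that their "self-consistent" feedback equilibrium exists generically when the follower is sufficiently narrow-sighted. The idea of combining genericity with an impatient follower is due to them. We treat the discrete-time SSSE, its relation to the FPE, and the size of the exceptional set. Generic properties of static commitments are studied in [9, 10].

Several of our tools are classical. Lemma 2 is an error bound at a sharp optimum, in the tradition of [11]. The estimate for Policy Iteration follows [12], and the gap estimate in Lemma 4 is an isolation argument as in [13]. The accounting of incentive costs in Theorem 3 is inspired by recursive Lagrangians [14].

### 1.3 Contribution

We measure the follower's influence by two numbers $\delta\le\eta$, which vanish exactly on MFS games. We also attach to the rewards condition numbers $\sigma,\tau,\theta$, which are positive almost everywhere. Below, $c>0$ depends only on the number of actions and the discount factors.

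First, if the condition numbers are positive and $\delta\le c\min(\sigma,\tau\theta)$, there is a unique FPE and both algorithms converge to it (Theorem 1). If also $\eta\le c\tau\theta$, this FPE is exactly the unique SSSE (Theorem 2). This covers equal discount factors when the transitions are positive and close enough to leader-controlled.

Second, suppose that the follower cannot change the support of the next state and is sufficiently impatient. Then, under the hypotheses of Theorem 1, the FPE is also optimal among commitments that remember all past states and leader actions (Theorem 3).

Finally, we classify all transition laws by the probability that the conclusion of [1, Theorem 6] fails for small $\beta_B>0$ and uniform random rewards, with matching upper and lower bounds (Theorem 4).

The theorem of [1] covers all rewards, but only on the null set of MFS games. Ours exclude some rewards, and Theorem 4 shows that this is unavoidable.

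### 1.4 Notation and definitions

The state set $\mathcal S$ has $n$ elements, and the action sets $\mathcal A_s,\mathcal B_s$ have at most $m$ elements. Transitions are $Q^{ab}(z|s)$, rewards are $r_i^{ab}(s)\in[0,1]$, and discount factors are $\beta_i\in[0,1)$, for $i=A,B$. Put
$$H=\frac1{1-\max(\beta_A,\beta_B)},\qquad U=[0,H]^{\mathcal S}.$$
We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the largest absolute entry. Inequalities between vectors or matrices are entrywise. The positive constants $C$ (large) and $c$ (small) depend only on $m$ and $H$, and $C$ may change from line to line.

**One-step games.** A mixed leader action $f$ and a pure follower action $b$ form a pair $x=(f,b)$, identified with a probability vector on $\mathcal A_s\times\mathcal B_s$. Thus $\langle q,x\rangle=\sum_a f(a)q^{ab}$, and pairs with different follower actions are at distance 2.

For a follower payoff matrix $R$, let $D^b(R)$ have entries $R^{ab}-R^{ab'}$, with rows $b'\ne b$ and columns $a$. Define
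$$\Pi^b(R)=\{f\in\mathbb P(\mathcal A_s):D^b(R)f\ge0\},\qquad X_s(R)=\{(f,b):f\in\Pi^b(R)\}.$$
A strong Stackelberg equilibrium (SSE) of $(q,R)$ maximizes $\langle q,\cdot\rangle$ on $X_s(R)$. For $v\in U$, set
$$q_i(s,v)^{ab}=r_i^{ab}(s)+\beta_i\sum_zQ^{ab}(z|s)v(z)\in[0,H].$$

**Values.** A *profile* $x=(f,g)$ assigns a pair $x_s=(f(s),g(s))$ to each state. We put $\|x-x'\|=\max_s|x_s-x'_s|$. A profile has a transition matrix $P$, values $V_i^x\in U$, and operators $(T_i^xv)(s)=\langle q_i(s,v),x_s\rangle$. With $N_i=(I-\beta_iP)^{-1}$,
$$V_i^x-v=N_i(T_i^xv-v),\qquad\text{hence}\qquad\|V_i^x-V_i^{x'}\|\le H^2\|x-x'\|.\tag{1}$$
The profile is *compatible* if $g$ is a best response to $f$. By Bellman's equation, this means that $x_s\in X_s(q_B(s,V_B^x))$ for all $s$.

**Equilibria.** A *SSSE* is a compatible profile $x$ such that $V_A^x\ge V_A^{x'}$ for every compatible $x'$. A *FPE* is a profile $x$ such that each $x_s$ is a SSE of $(q_A(s,V_A^x),q_B(s,V_B^x))$. These are the definitions of [1], up to the choice among equally good strong responses.

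**Influence.** Let
$$\delta=\beta_B\max_{s,a,b,b'}|Q^{ab}(\cdot|s)-Q^{ab'}(\cdot|s)|.$$
For a profile $(f,g)$, define the matrix
$$\Delta(s,z)=\beta_B\max_{b'}\Big|\sum_af(s,a)\big(Q^{a\,g(s)}(z|s)-Q^{ab'}(z|s)\big)\Big|.$$
Let $\eta\in[\delta,\infty]$ be the least number such that, for every profile,
$$N_A\Delta N_B\le\eta N_A.\tag{2}$$
Neither $\delta$ nor $\eta$ depends on the rewards.

## 2 Operators, Fixed Points and Algorithms

In this section we compare the game with a reference MDP in which the follower is myopic. We show that the one-step equilibria are stable, and deduce the convergence of the algorithms.

### 2.1 The reference problem

Let $\bar X_s=X_s(r_B(s))$. The operator
$$(\bar Tv)(s)=\max_{x\in\bar X_s}\langle q_A(s,v),x\rangle$$
is monotone and is a $\beta_A$-contraction. Let $\bar v$ be its fixed point, let $\bar q(s)=q_A(s,\bar v)$, and let $\bar x$ be a profile that attains the maxima. Write $\mathrm{sv}(M)$ for the smallest singular value of $M$.

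**Definition 1** (Condition numbers). Consider all the matrices $D^b(r_B(s))$.

- $\sigma$ is the minimum of 1 and of $\mathrm{sv}(M)$ over their square submatrices $M$.
- $\tau$ is the minimum of 1 and of $\mathrm{sv}(M)$ over their $j\times(j+1)$ submatrices $M$, $j\ge1$.
- $\theta$ is the largest number in $[0,1]$ such that
$$\langle\bar q(s),x-\bar x_s\rangle\le-\theta|x-\bar x_s|\qquad\text{for all }s\text{ and }x\in\bar X_s.\tag{3}$$

Deleting a column from a $j\times(j+1)$ matrix cannot increase $\mathrm{sv}$, so $\tau\ge\sigma$. None of these numbers depends on $\beta_B$. Our basic hypothesis is
$$\sigma>0,\qquad\theta>0,\qquad\delta\le c\min(\sigma,\tau\theta).\tag{A}$$

### 2.2 Properties of one-step games

Call $R$ *admissible* at $s$ if $\|D^b(R)-D^b(r_B(s))\|\le\delta H$ for all $b$. The admissible matrices form a convex set. It contains $r_B(s)$ and every $q_B(s,u)$ with $u\in U$.

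**Lemma 1.** Assume (A), and fix $s$ and $b$. There is a family of pairs $(I,J)$, called bases, with $I\subset\mathcal A_s$, $J\subset\mathcal B_s\setminus\{b\}$ and $|I|=|J|+1$, such that the following holds for all admissible $R,R'$. Here $\tau_{IJ}$ is $\mathrm{sv}$ of the $(J,I)$ submatrix of $D^b(r_B(s))$, and $\tau_{IJ}=1$ if $J=\emptyset$.

a) The vertices of $\Pi^b(R)$ are indexed by the bases. The vertex $f^{IJ}(R)$ has support exactly $I$, and its tight rows are exactly $J$.

b) For each basis and $\zeta\in\mathbb R^J$, there is a vector $y$ supported in $I$, with zero sum, such that $(D^b(R)y)_J=\zeta$ and $|y|\le C\|\zeta\|/\tau_{IJ}$.

c) $|f^{IJ}(R)-f^{IJ}(R')|\le C\|D^b(R)-D^b(R')\|/\tau_{IJ}$.

In particular, each point of $X_s(R)$ is within $C\delta/\tau$ of a point of $X_s(R')$ with the same follower action.

*Proof.* Let $D=D^b(R)$. Each submatrix of $D-D^b(r_B(s))$ has operator norm at most $m\delta H\le\sigma/2$. So all minors of $D$ are nonzero, and by convexity their signs do not depend on $R$. Also, $\mathrm{sv}(D_{JI})\ge\tau_{IJ}/2$ when $|I|=|J|+1\ge2$.

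Suppose a vertex has support $I$ and tight rows $J$. Being a vertex forces $|J|\ge|I|-1$, and nonsingularity forces $|J|\le|I|-1$. Conversely, let $|I|=|J|+1$. The kernel of $D_{JI}$ is spanned by its vector $k$ of signed maximal minors, with $k=1$ if $J=\emptyset$. The numbers $(Dk)_{b'}$, $b'\notin J$, are also signed minors. The pair $(I,J)$ gives a vertex exactly when these numbers and the entries of $k$ all have the same sign. This does not depend on $R$, which proves a).

For b), take the solution $y_0$ of $D_{JI}y_0=\zeta$ with least Euclidean norm, and subtract $(\sum_ay_0(a))f^{IJ}(R)$. The resulting $y$ is the only zero-sum solution supported in $I$, because $f^{IJ}(R)$ spans the kernel.

For c), apply b) to $y=f^{IJ}(R')-f^{IJ}(R)$, for which $(Dy)_J=\big((D-D^b(R'))f^{IJ}(R')\big)_J$. The last statement follows by taking convex combinations of vertices. □

Since $\theta>0$, the pair $\bar x_s=(\bar f(s),\bar g(s))$ is the unique maximizer on $\bar X_s$, so $\bar f(s)$ is a vertex. Let $(I_s,J_s)$ be its basis, and put
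$$\tau_s=\tau_{I_sJ_s},\qquad x_s(R)=(f^{I_sJ_s}(R),\bar g(s)).$$

The next lemma is our main tool. Moving away from $x_s(R)$ has a linear cost, which can be recovered only by violating an incentive constraint.

**Lemma 2.** Assume (A). Let $R,R'$ be admissible at $s$, let $\|q-\bar q(s)\|\le\theta/8$, and let $x=(f,b)\in X_s(R')$. Then
$$\langle q,x-x_s(R)\rangle\le-\frac\theta2|x-x_s(R)|+\frac{C\nu}{\tau_s},\tag{4}$$
where $\nu=\max_{b'\in J_s}\big(-(D^b(R)f)_{b'}\big)^+$ if $b=\bar g(s)$ and $J_s\neq\emptyset$, and $\nu=0$ otherwise. In particular, $x_s(R)$ is the unique SSE of $(q,R)$.

*Proof.* Suppose $b\ne\bar g(s)$. By Lemma 1, $x$ is within $C\delta/\tau$ of a point of $\bar X_s$ with action $b$, and $x_s(R)$ is within $C\delta/\tau$ of $\bar x_s$. By (3), the left side of (4) is at most $-2\theta+\theta/4+C\delta/\tau\le-\theta$, as required.

Suppose now $b=\bar g(s)$. We identify vectors on $\mathcal A_s$ with vectors supported in column $b$. Let $y=f-f^{I_sJ_s}(R)$ and $D=D^b(r_B(s))$. Then $y$ has zero sum, is nonnegative outside $I_s$, and satisfies $(Dy)_{J_s}\ge-\nu-\delta H|y|$.

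Lemma 1 b) gives a zero-sum $y'$ supported in $I_s$ such that
$$(D(y+y'))_{J_s}\ge0,\qquad|y'|\le C(\nu+\delta H|y|)/\tau_s.$$
All other constraints are slack at $\bar f(s)$, so $y+y'$ is a feasible direction there. Hence (3) gives $\langle\bar q(s),y+y'\rangle\le-\theta|y+y'|$, and
$$\langle q,y\rangle\le-\tfrac78\theta|y|+(\theta+H)|y'|\le-\tfrac12\theta|y|+C\nu/\tau_s,$$
where the last step uses $\delta\le c\tau\theta$. For the final claim, take $R'=R$, so that $\nu=0$. □

### 2.3 Value Iteration and Policy Iteration

Both algorithms start from any $v^0\in U\times U$. At step $t$ they choose, in each state, any SSE $x_s^{t+1}$ of $(q_A(s,v_A^t),q_B(s,v_B^t))$. Value Iteration sets $v_i^{t+1}=T_i^{x^{t+1}}v_i^t$, and Policy Iteration sets $v_i^{t+1}=V_i^{x^{t+1}}$.

**Theorem 1.** Under (A), the game has a unique FPE $x^*$. In both algorithms, $x^t$ and $v^t$ converge geometrically to $x^*$ and $v^*=V^{x^*}$.

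*Proof.* For $u\in U$, let $x(u)$ be the profile $s\mapsto x_s(q_B(s,u))$. Lemma 1 c) gives
$$\|x(u)-x(u')\|\le C\delta\|u-u'\|/\tau.$$
So the maps $\Phi(u)=T_B^{x(u)}u$ and $\Psi(u)=V_B^{x(u)}$ from $U$ to $U$ have Lipschitz constants $\beta_B+C\delta/\tau$ and $C\delta/\tau$. For small $c$ both are contractions, and they have the same fixed point $u^*$.

Let $x^*=x(u^*)$, so that $v_B^*=u^*$. Since $\bar v=V_A^{\bar x}$, (1) gives $\|v_A^*-\bar v\|\le C\delta/\tau\le\theta/8$. By Lemma 2, $x^*$ is a FPE.

We turn to the algorithms. By Lemma 1, there is $\zeta=C\delta/\tau$ such that, for all admissible $R$ and all $v\in U$, the maximum of $\langle q_A(s,v),\cdot\rangle$ on $X_s(R)$ is within $\zeta$ of $(\bar Tv)(s)$. We claim that in both algorithms, for $t\ge1$,
$$\|v_A^{t+1}-\bar v\|\le\beta_A\|v_A^t-\bar v\|+2H\zeta.\tag{5}$$

For Value Iteration this is immediate. For Policy Iteration, we have $v_A^t=T_A^{x^t}v_A^t\le\bar Tv_A^t+\zeta$, and hence $v_A^t\le\bar v+H\zeta$ for all $t\ge1$. Moreover,
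$$T_A^{x^{t+1}}v_A^t\ge\bar Tv_A^t-\zeta\ge v_A^t-2\zeta.$$
Then (1) gives $v_A^{t+1}\ge T_A^{x^{t+1}}v_A^t-2(H-1)\zeta\ge\bar Tv_A^t-2H\zeta$, which proves (5).

For small $c$, (5) implies $\|v_A^t-\bar v\|\le\theta/8$ for all large $t$. From then on, Lemma 2 gives $x^{t+1}=x(v_B^t)$, so $v_B^{t+1}$ equals $\Phi(v_B^t)$ or $\Psi(v_B^t)$. Thus $v_B^t\to u^*$ and $x^t\to x^*$ geometrically.

The same follows for $v_A^t$. For Policy Iteration use (1), and for Value Iteration use
$$\|v_A^{t+1}-v_A^*\|\le\beta_A\|v_A^t-v_A^*\|+H\|x^{t+1}-x^*\|.$$
Finally, any FPE generates a constant run of Value Iteration, so it equals $x^*$. □

## 3 Existence Results for SSSE

We now show that $x^*$ is globally optimal. A deviation changes the follower's values, and may therefore relax her constraints elsewhere. We compare this gain with the linear cost in Lemma 2.

### 3.1 Stationary commitments

**Theorem 2.** Assume (A) and $\eta\le c\tau\theta$. Then the FPE $x^*$ is the unique SSSE.

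*Proof.* Being a FPE, $x^*$ is compatible. Let $x$ be any compatible profile, with matrices $N_A,N_B,\Delta$. Put $u=V_B^x$ and $e(s)=|x_s-x_s^*|$. Since $(T_B^xu^*-u^*)(s)=\langle q_B(s,u^*),x_s-x_s^*\rangle$, (1) gives
$$-HN_Be\le u-u^*\le HN_Be.$$

Apply Lemma 2 at $s$ with $q=q_A(s,v_A^*)$, $R=q_B(s,u^*)$ and $R'=q_B(s,u)$. The pair $x_s$ satisfies the constraints of $R'$. Its violation of those of $R$ therefore obeys
$$\nu(s)\le H(\Delta N_Be)(s)\qquad\text{and}\qquad\nu(s)\le\delta H.\tag{6}$$
Let $\tilde\nu(s)=\nu(s)/\tau_s$. By (1) and (4),
$$V_A^x-v_A^*\le-\frac\theta2N_Ae+CN_A\tilde\nu.\tag{7}$$
By (6) and (2), the last term is at most $(C\eta/\tau)N_Ae\le(\theta/4)N_Ae$. Hence $V_A^x\le v_A^*-(\theta/4)e$. So $x^*$ is a SSSE, and every other compatible profile is strictly worse from some state. □

The next lemma gives two simple bounds on $\eta$. The first requires that the follower cannot change the support of the next state. The second allows any $\beta_B$, including $\beta_B=\beta_A$.

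**Lemma 3.**

a) Suppose that $\beta_B<\beta_A$ and that, for all $s,z,a,b,b'$,
$$|Q^{ab'}(z|s)-Q^{ab}(z|s)|\le\lambda Q^{ab}(z|s).\tag{8}$$
Then $\eta\le\eta_\lambda:=\lambda\beta_B/(\beta_A-\beta_B)$.

b) If $\beta_A>0$ and all transition probabilities are at least $p_0>0$, then $\eta\le mH^2\delta/(\beta_Ap_0)$.

*Proof.* In case a), $\delta\le\lambda\beta_B$ and $\Delta\le\lambda\beta_BP$. Since $N_AP^j\le\beta_A^{-j}N_A$, we get $N_A\Delta N_B\le\lambda\sum_{j\ge1}(\beta_B/\beta_A)^jN_A$.

In case b), the row sums of $\Delta$ are at most $m\delta$. So the entries of $N_A\Delta N_B$ are at most $mH^2\delta$, while those of $N_A$ are at least $\beta_Ap_0$. □

### 3.2 Commitments with memory

A *commitment with memory* $\pi$ assigns a mixed action to each history $h_t=(s_0,a_0,\dots,a_{t-1},s_t)$. It does not use the follower's past actions. The follower observes $h_t$ and faces a MDP whose states are the histories, with optimal value $W(h)\in[0,H]$. A best response is any strategy of hers that uses only maximizers of her Bellman equation.

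**Theorem 3.** Assume (A), (8), $\beta_B<\beta_A$ and $\eta_\lambda\le c\tau\theta$. From any initial state $s_0$, no commitment with memory and best response give the leader more than $v_A^*(s_0)$.

*Proof.* Let $x_t=(\pi(h_t),b_t)$. Then $x_t\in X_{s_t}(R_t)$, where
$$R_t^{ab}=r_B^{ab}(s_t)+\beta_B\sum_zQ^{ab}(z|s_t)W(h_t,a,z)$$
is admissible. Put $w_t=W(h_t)-u^*(s_t)$ and $e_t=\mathbb E|x_t-x^*_{s_t}|$. Let $\mathbb E_t$ denote conditioning on the play up to and including $b_t$, but not $a_t$. Bellman's equation gives
$$w_t=\langle q_B(s_t,u^*),x_t-x^*_{s_t}\rangle+\beta_B\mathbb E_tw_{t+1},$$
so $\mathbb E|w_t|\le H\sum_{j\ge0}\beta_B^je_{t+j}$.

Apply Lemma 2 with $q=q_A(s_t,v_A^*)$, $R=q_B(s_t,u^*)$ and $R'=R_t$. By (8), the violation satisfies $\nu_t\le\lambda\beta_B\mathbb E_t|w_{t+1}|$. By telescoping, the leader's payoff minus $v_A^*(s_0)$ equals
$$\sum_t\beta_A^t\,\mathbb E\langle q_A(s_t,v_A^*),x_t-x^*_{s_t}\rangle.$$
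This is at most
$$\sum_t\beta_A^t\Big(-\frac\theta2e_t+\frac{C\lambda}\tau\sum_{j\ge1}\beta_B^je_{t+j}\Big)\le\Big(-\frac\theta2+\frac{C\eta_\lambda}\tau\Big)\sum_t\beta_A^te_t\le0.\qquad\square$$

### 3.3 Random rewards

From now on, all rewards are independent and uniform on $[0,1]$. Section 4 needs one more condition number. Let $\chi$ be the minimum of 1 and of $\mathrm{sv}(M)\min_a|k_a|$, where $M$ ranges over the submatrices that define $\tau$ and $k$ is a kernel vector of $M$ with $|k|=1$. Thus $\chi\le\tau$.

**Lemma 4.** For all $t>0$,
$$\Pr(\sigma<t)\le Cnt,\qquad\Pr(\chi<t)\le Cnt,\qquad\Pr(\theta<t\mid r_B)\le Cnt.$$
Moreover, $\mathbb E[1/\tau]\le C\sqrt n$.

*Proof.* Condition on column $b$ of $r_B(s)$. The entries of $D^b(r_B(s))$ are then independent and uniform on unit intervals inside $[-1,1]$. At the cost of a factor $C$, we may therefore take each submatrix $M$ to be uniform on the Frobenius ball of radius $m$.

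If $M$ has $j$ rows and $\mathrm{sv}(M)<t$, some row lies within Euclidean distance $\sqrt j\,t$ of the span of the others. This span has codimension at least 1 if $M$ is square, and at least 2 if $M$ is $j\times(j+1)$. The respective probabilities are at most $Ct$ and $Ct^2$. There are at most $Cn$ submatrices. This gives the bound on $\sigma$, and also $\Pr(\tau<t)\le Cnt^2$, which integrates to $\mathbb E[1/\tau]\le C\sqrt n$.

In the rectangular case, invariance under right multiplication by orthogonal matrices makes the kernel line uniform and independent of $\mathrm{sv}(M)$. Hence
$$\Pr\big(\mathrm{sv}(M)\min_a|k_a|<t\big)\le Ct\,\mathbb E[1/\mathrm{sv}(M)]\le Ct,$$
which gives the bound on $\chi$.

Now fix $r_B$ and $t\le1$. Let $E_s$ be the set of vertices of the polytopes that form $\bar X_s$, so that $|E_s|\le C$. For distinct $x,x'\in E_s$, let $v^{s,x}$ be the value of the reference MDP when $x$ is imposed at $s$. Put
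$$\Gamma=\langle q_A(s,v^{s,x}),x'-x\rangle.$$
We may choose $\bar x_s\in E_s$, and then $v^{s,\bar x_s}=\bar v$. By convexity it suffices to check (3) at vertices. So $\theta<t$ implies $|\Gamma|\le t|x'-x|$ for some $s,x,x'$.

Let $y=\mathrm{sign}(x'-x)$ and $d=y-\langle y,x\rangle\mathbf 1$. Then $\langle d,x\rangle=0$ and $\langle d,x'\rangle=|x'-x|$. Adding $\xi d$ to $r_A(s)$ leaves $v^{s,x}$ unchanged and adds $\xi|x'-x|$ to $\Gamma$. On each line of direction $d$, the event thus confines $\xi$ to an interval of length $2t$. The projection of the unit cube along $d$ has volume $|d|/\|d\|_2$, so the event has probability at most $2t|d|\le4m^2t$. A union bound concludes. □

**Corollary 1.** The hypotheses of Theorem 1 fail with probability at most $Cn^{3/2}\delta$, and those of Theorem 2 with probability at most $Cn^{3/2}\eta$. Under (8) and $\beta_B<\beta_A$, those of Theorem 3 fail with probability at most $Cn^{3/2}\eta_\lambda$.

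*Proof.* Conditioning on $r_B$ gives $\Pr(\tau\theta<t)\le Cnt\,\mathbb E[1/\tau]\le Cn^{3/2}t$. Add the bound on $\sigma$. □

## 4 Classification of Transition Laws

By Corollary 1, a FPE exists with probability $1-O(\beta_B)$ for every transition law. The SSSE behaves differently, because the leader may be able to punish the follower in states that are rarely or never visited.

In this section $Q$ and $\beta_A\in(0,1)$ are fixed, and $\beta_B\le\beta_A$. The constants $K$ (large), $k$ (small) and those in $O(\cdot)$ depend only on $Q$ and $\beta_A$.

### 4.1 Threats

**Definition 2** (Threat). Let $(f,g)$ be a profile. A state $z$ is a *threat at $s$* if $\sum_af(s,a)Q^{ab'}(z|s)>0$ for some $b'$, but $z$ is not accessible from $s$ in the chain of $(f,g)$. Every state counts as accessible from itself. The threat is *mixed* if $f(s)$ is not pure.

**Theorem 4.** Assume $|\mathcal A_s|\ge2$ for all $s$. Let $F$ be the probability that there is no SSSE. Let $F^+\ge F$ be the probability that the statement "there is a unique SSSE, there is a unique FPE, and they coincide" fails. As $\beta_B\downarrow0$, both $F$ and $F^+$ have the following order.

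| Type | Transition law | Order |
|---|---|---|
| 0 | leader-controlled | $0$ |
| I | not leader-controlled, and no profile has a threat | $\Theta(\beta_B)$ |
| II | some profile has a threat, and none has a mixed threat | $\Theta(\beta_B\log(1/\beta_B))$ |
| III | some profile has a mixed threat | $\Theta(1)$ |

The proof occupies Sections 4.2 and 4.3.

All types occur. A positive law that is not leader-controlled has type I. For the other two, take two actions per player, an absorbing state $z$, and a state $s$ with deterministic transitions. If exactly one action pair stays at $s$, the type is II; this is the transition law of Example 2 in [1]. If the follower alone decides whether to stay, the type is III.

The type can be computed in polynomial time. For each $z$, iterated deletion finds the largest set $Z\subset\mathcal S\setminus\{z\}$ in which every state has a *safe* pair, meaning one whose transitions stay in $Z$. Then $z$ is a threat for some profile exactly when some $s\in Z$ has a safe pair $(a,b)$ with $Q^{ab'}(z|s)>0$ for some $b'$. It is a mixed threat exactly when, in addition, $(a',b)$ is safe for some $a'\ne a$.

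### 4.2 Upper bounds

**Lemma 5.** For every profile, $N_B\le N_A$ and $N_A^2\le nHN_A$. In type I, $\Delta\le K\beta_BN_A$. In type II, if $f(s)$ gives probability at least $\rho$ to each of two actions, then $\Delta(s,\cdot)\le K\beta_BN_A(s,\cdot)/\rho$.

*Proof.* The first inequality follows from $\beta_B\le\beta_A$. Let $\phi(s,z)$ be the expectation of $\beta_A^T$, where $T$ is the hitting time of $z$ from $s$. Then
$$N_A(s,z)=\phi(s,z)N_A(z,z)\le H\phi(s,z),\qquad N_A(s,y)\ge\phi(s,z)N_A(z,y).\tag{9}$$
Hence $N_A(s,z)N_A(z,y)\le HN_A(s,y)$, and we sum over $z$.

The bounds on $\Delta(s,s)$ are trivial, so let $z\ne s$. We have $\Delta(s,z)\le\beta_B\sum_af(s,a)$, where the sum is over those $a$ with $f(s,a)>0$ and $Q^{ab'}(z|s)>0$ for some $b'$. Fix such an $a$.

Define $\hat f$ as follows. At each state $y\ne s$, it plays an action that has probability at least $1/m$ under $f(y)$. At $s$, it plays $a$ in type I. In type II, it mixes $a$ with some $a'\ne a$ such that $f(s,a')\ge\rho$.

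By assumption, $z$ is not a threat at $s$ for $(\hat f,g)$. So a simple path leads from $s$ to $z$ in that chain. Let $p_0$ be the least positive transition probability. Evaluating the path under $(f,g)$ gives
$$N_A(s,z)\ge(\beta_Ap_0/m)^nf(s,a)$$
in type I, and the same bound multiplied by $\rho$ in type II. Summing over $a$ concludes. □

*Proof of the upper bounds in Theorem 4.* In type 0, $\eta=0$. In type I, Lemma 5 gives $N_A\Delta N_B\le K\beta_BN_A$, and $\delta\le2\beta_B$, so $\eta\le K\beta_B$. Corollary 1 settles both cases. Type III needs no proof.

In type II, suppose that $\delta\le c\sigma$ and $\beta_B\le k\chi\theta$. For small $k$, (A) holds. We repeat the proof of Theorem 2 up to (7).

Consider a state with $\nu(s)>0$. Then $J_s\neq\emptyset$, so $|I_s|\ge2$. Let $\rho_s=\min_{a\in I_s}\bar f(s,a)$. We have $\tau_s\rho_s\ge\chi$, and Lemma 1 c) gives $|x_s^*-\bar x_s|\le C\delta/\tau_s\le\rho_s/4$. There are two cases.

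- If $e(s)\le\rho_s/4$, then $f(s)$ gives probability at least $\rho_s/2$ to two actions. Lemma 5 and (6) yield $\nu(s)\le K\beta_B(N_AN_Be)(s)/\rho_s$.
- If $e(s)>\rho_s/4$, then $\nu(s)\le\delta H\le4\delta He(s)/\rho_s$. The same bound follows, since $N_AN_B\ge I$.

Thus $\tilde\nu\le(K\beta_B/\chi)N_AN_Be$. By (7) and Lemma 5,
$$V_A^x-v_A^*\le\Big(-\frac\theta2+\frac{K\beta_B}\chi\Big)N_Ae\le-\frac\theta4e.$$
So $x^*$ is the unique SSSE. Finally, Lemma 4 gives
$$F^+\le K\beta_B+\mathbb E\min(1,K\beta_B/\chi)\le K\beta_B+\int_0^1\min(1,K\beta_B/t)\,dt,$$
which is $O(\beta_B\log(1/\beta_B))$. □

### 4.3 Lower bounds

One construction handles types I, II and III. At a state $z$, the leader can punish the follower at a cost $\gamma$, and this relaxes a constraint at another state $s$. For a range of $\gamma$, punishing pays from $s$ but not from $z$.

**Choice of actions.** We choose states $s\ne z$, actions $a\ne a'$ and $b\ne b'$ at $s$, and a pair $(a_y,b_y)$ at each $y\ne s$, such that
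$$Q^{ab'}(z|s)>Q^{ab}(z|s).$$
In type I this is possible because two distinct distributions differ at two or more states, and $b,b'$ may be exchanged.

In types II and III we start from a threat $z$ at $s$ for some $(f,g)$, mixed in type III. We take $b=g(s)$ and $b_y=g(y)$. We take $a$ and the $a_y$ in the supports of $f$, with $Q^{ab'}(z|s)>0$. In type III we also take $a'$ in the support of $f(s)$.

In every type, fix also a leader action $a^-\ne a_z$ at $z$.

**Choice of rewards.** Consider the following target values. Unlisted targets are 0.

- At $y\ne s$, the leader gets $1/2$ at $(a_y,b_y)$. The follower gets 1 on column $b_y$, except that she gets $1/2$ at $(a^-,b_z)$ in state $z$.
- At $s$, the leader gets $1/2$ at $(a,b)$ and 1 at $(a',b)$. The follower gets $1/2$ on column $b$ and 1 on column $b'$.

Fix a small $\kappa>0$, and then let $\beta_B$ be small. The constants in $O(\cdot)$ below do not depend on $\kappa$. We require all rewards to be within $\kappa$ of their targets, with two exceptions:

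- $r_B^{ab'}(s)=r_B^{ab}(s)-\varepsilon$, with $\varepsilon\in[\sqrt{\beta_B},\kappa]$;
- $r_A^{a^-b_z}(z)$ is left free.

For $u\in U$ we have $q_B(y,u)=r_B(y)+O(\beta_B)$. So every compatible profile uses $b_y$ at $y\ne s$, and $b$ or $b'$ at $s$. Put $d_u(a'')=q_B(s,u)^{a''b}-q_B(s,u)^{a''b'}$. Then
$$d_u(a)=\varepsilon+O(\beta_B)>0,\qquad d_u(a'')=-\tfrac12+O(\kappa)\quad(a''\ne a).$$

**A family of profiles.** For $p\in[0,1]$, let $x^p$ use the pairs $(a_y,b_y)$ outside $s$, except that $a^-$ is played with probability $p$ at $z$. At $s$ the follower plays $b$, and the leader mixes $a$ and $a'$, with weight $\rho_p$ on $a'$.

We take $\rho_p$ to be the least weight for which the follower is indifferent between $b$ and $b'$, given the values of this profile. It exists by the intermediate value theorem, and $\rho_p=O(\varepsilon)$. Each $x^p$ is compatible and depends on the rewards only through $r_B$. Let $N^p$ be its matrix $N_A$, and put
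$$\Lambda=\inf_{0<p\le1}\frac{N^p(s,z)}{N^p(s,s)}\in[0,H].$$

Let $v=V^{x^0}$. Under $x^0$, the leader's expected reward in each state is $1/2+O(\kappa)$. So, entrywise,
$$q_A(y,v_A)-v_A(y)=r_A(y)-\tfrac12+O(\kappa).\tag{10}$$
Define
$$\begin{aligned}
\gamma&=v_A(z)-q_A(z,v_A)^{a^-b_z},&\mu&=q_A(s,v_A)^{a'b}-q_A(s,v_A)^{ab},\\
\ell&=d_{v_B}(a)-d_{v_B}(a'),&w&=q_B(z,v_B)^{a_zb_z}-q_B(z,v_B)^{a^-b_z}.
\end{aligned}$$
Let $\omega$ be the average of $Q^{a''b'}(z|s)-Q^{a''b}(z|s)$ over the leader's action $a''$ in $x_s^0$. Each of $\mu,\ell,w$ equals $1/2+O(\kappa)$, and $\omega$ is bounded below by a positive constant. Hence
$$G=\beta_B\,\mu\omega w/\ell$$
is of exact order $\beta_B$.

Among these quantities, only $\gamma$ depends on the free leader reward. Given all other rewards, $\gamma$ is uniform on a unit interval that contains $(0,1/4]$.

**Lemma 6.** There is $K$ such that the game has no SSSE if
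$$G\big(\min(H,\beta_A^2/\Lambda)+K\beta_B\big)<\gamma<\min\big(1/4,\ G(1-K\beta_B)/\Lambda\big),\tag{11}$$
with the convention $1/0=\infty$.

*Proof.* Let $x=(f,g)$ be compatible. Put $p=f(z,a^-)$ and $\xi=f(s,a')-\rho_0$. Let $e_y$ be the probability under $f(y)$ of the actions that no profile of the family uses at $y$, and let $e=\sum_ye_y$. Write $\alpha_i=T_i^xv_i-v_i$.

By (10), $\alpha_A(s)<0$ if $g(s)=b'$. Also,
$$\begin{aligned}
\alpha_A(y)&\le-e_y/4&&(y\ne s,z),\\
\alpha_A(z)&\le-\gamma p-e_z/4,\\
\alpha_A(s)&\le\mu\xi-e_s/4&&\text{if }g(s)=b,
\end{aligned}\tag{12}$$
with equalities when $e=0$.

Suppose $g(s)=b$, and let $u=V_B^x$. We have $\alpha_B=-wp\mathbf 1_z+O(e+|\xi|)$ and $N_B=I+O(\beta_B)$. So (1) gives
$$u-v_B=-wp\mathbf 1_z+O(e+|\xi|+\beta_Bp).$$
Since the follower is indifferent under $x^0$, we have $\sum_{a''}f(s,a'')d_{v_B}(a'')\le-\ell\xi$, with equality if $e_s=0$. The incentive constraint $\sum_{a''}f(s,a'')d_u(a'')\ge0$ therefore gives
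$$\ell\xi\le\beta_B\omega wp+O\big(\beta_B(e+|\xi|+\beta_Bp)\big).\tag{13}$$
For $x=x^p$, (13) is an equality and $e=0$. So in that case $\mu\xi=Gp(1+O(\beta_B))$.

Now suppose that $x$ is a SSSE, and let $N$ be its matrix $N_A$. Then $N\alpha_A=V_A^x-v_A\ge0$. Since $\alpha_A\le0$ outside $s$, row $s$ forces $\alpha_A(s)\ge0$. Hence $g(s)=b$, $\xi\ge0$ and $e_s\le4\mu\xi$. Each row $y\ne s$ gives $e_y\le4H\mu\xi$. Thus $e=O(\xi)$, and (13) yields
$$e+\xi=O(\beta_Bp),\qquad\mu\xi\le Gp(1+O(\beta_B)).\tag{14}$$

*Case $p=0$.* By (14), $x=x^0$. So no $x^{p'}$ with $p'>0$ does better from $s$. By (1) and the equality cases of (12) and (13),
$$N^{p'}(s,s)\,G(1-K\beta_B)\le N^{p'}(s,z)\,\gamma\qquad(0<p'\le1).$$
Hence $\gamma\Lambda\ge G(1-K\beta_B)$, which contradicts (11).

*Case $p>0$.* Row $z$, with (12) and (14), gives
$$\gamma\le G(1+O(\beta_B))\,N(z,s)/N(z,z).$$
By (14), $\|x-x^p\|=O(\beta_B)$, so $N=N^p+O(\beta_B)$. Since $s\neq z$, (9) gives $N^p(z,s)\le\beta_AN^p(s,s)$ and $N^p(s,z)\le\beta_AN^p(z,z)$. Therefore
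$$N^p(z,s)/N^p(z,z)\le\min(H,\beta_A^2/\Lambda).$$
It follows that $\gamma\le G(\min(H,\beta_A^2/\Lambda)+K\beta_B)$, which again contradicts (11). □

*Proof of the lower bounds in Theorem 4.* If $G/\Lambda\le1/4$, the interval (11) has length at least $(G/\Lambda)(1-\beta_A^2-O(\beta_B))$. Otherwise its upper end exceeds $1/5$ and its lower end is $O(\beta_B)$. In both cases its length is at least $k\min(1,\beta_B/\Lambda)$.

It remains to bound $\Lambda$.

- In type I, $\Lambda\le H$.
- In type II, the chain of $x^p$ cannot reach $z$ from $s$ without drawing $a'$ at $s$. So $N^p(s,z)\le H\rho_pN^p(s,s)$, and $\Lambda=O(\varepsilon)$.
- In type III, the chain cannot reach $z$ from $s$ at all, and $\Lambda=0$.

The conditions on the non-exceptional rewards have a fixed positive probability. Given those rewards, $\varepsilon$ has density 1 on $[\sqrt{\beta_B},\kappa]$. Integrating $\min(1,\beta_B/\Lambda)$ over this interval gives $F\ge k\beta_B$, $F\ge k\beta_B\log(1/\beta_B)$ and $F\ge k$ in the three types. □

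## 5 Conclusions and Further Work

For nondegenerate rewards and a follower of small influence, the SSSE exists, is unique, and is computed by the dynamic programming algorithms of [1]. With random rewards and a nearly myopic follower, the probability of failure tends to zero exactly when the transition law has no mixed threat, and Theorem 4 gives its order in every case.

We have not optimized the dependence of the constants on $m$, $H$ or $n$, and our conditions are sufficient rather than necessary for an individual game. Theorem 3 does not cover commitments that react to the follower's past actions. The leading constants in Theorem 4, and an analogous classification with several followers, are left for further work.
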